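\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sinT}{\|\sin\Theta(\hat\Phi,\Phi)\|}

\title{\bf Recovering Unstable Modes Through Low-Energy Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback can correct an unstable mode only if the representation it acts on retains that mode. Toso, LeCun, Anderson, and Bounou support inverse dynamics training with a two-part guarantee: exact action reconstruction preserves all reachable directions, and the leading eigenspace of the controllability Gramian approaches the unstable subspace as the horizon increases. We give simpler proofs of both parts. The first follows by comparing two action sequences with the same latent endpoint. For the second, we observe that leading directions are reached with little input energy, and that such inputs cannot move the state far from the unstable subspace. Convergence then follows from the Cauchy--Schwarz inequality, and all of the original rates from the triangle inequality. No perturbation theorem is used, and convergence needs no spectral separation condition. With a short additional argument, we extend convergence to every stabilizable system, marginal modes included, and obtain a sharp rate when there are no marginal modes.
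\end{abstract}

\section{Introduction}

A robot that balances from camera images computes its actions from a compressed description of its state. If the compression removes a direction along which errors grow, the controller has no way to react to them. \citet{toso2026preserving} show that this can happen in joint-embedding predictive architectures (JEPAs), even at a minimizer of the training loss. Their remedy is an endpoint inverse dynamics (EP-IDM) loss, which asks a decoder to infer the applied actions from the two ends of a latent trajectory.

Their guarantee consists of two theorems. Theorem~1 there states that zero EP-IDM loss prevents the encoder from losing any reachable direction. Theorem~2, which carries most of the technical work, identifies the dominant reachable directions with the unstable ones over long horizons. Its proof splits the Gramian into an unstable part and a perturbation, bounds the blocks of the perturbation, verifies that it is eventually smaller than half an eigengap, and invokes the theorem of \citet{davis1970rotation}. The perturbation may itself grow exponentially, so this route needs a separation condition on the growth rates of the modes.

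We instead steer the system to the direction in question and read off the stable coordinates of the final state. This leads to the following contributions.

\begin{itemize}[leftmargin=*, itemsep=2pt, topsep=2pt]
\item \textbf{Preservation from distinct endpoints.} We prove the reconstruction theorem without using the affine form of the decoder, so it holds for every continuous decoder (Theorem~\ref{thm:reconstruction}). The original proof is already short, and the saving here is its auxiliary lemma on left inverses.

\item \textbf{Recovery from low-energy actions.} Our main simplification derives the subspace recovery theorem, with all of its rates, from one explicit action sequence (Theorem~\ref{thm:recovery}). The proof has no perturbation matrix, eigengap condition, or auxiliary lemma.

\item \textbf{Stabilizability is enough.} We further show that recovery holds for every stabilizable system, and that the fastest unstable mode can be removed from the rate (Theorem~\ref{thm:stabilizable}). The first two proofs do not depend on this extension.
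\end{itemize}

\section{Related Work}

We draw on three lines of work: inverse dynamics, unstable subspace estimation, and minimum-energy control.
\vspace{0.2cm}

\noindent\textbf{Inverse dynamics and latent stabilization.} \citet{ivashkov2026sensorimotor} train JEPAs with single-step action reconstruction as the anti-collapse mechanism. The closest work is \citet{toso2026preserving}, to whom the setting, the endpoint loss, and the original forms of Theorems~\ref{thm:reconstruction} and~\ref{thm:recovery} are due. \citet{lutkus2026learning} point out that this analysis excludes marginal modes and restricts the coupling between modes. They avoid these restrictions for a different objective, a multi-step backward loss. We remove them from the Gramian theorem itself.
\vspace{0.2cm}

\noindent\textbf{Unstable subspace estimation.} In continuous time, \citet{flinois2015projection} already relate the leading directions of finite-time Gramians to the unstable modes. They argue by induction over the modes of a minimal realization and treat repeated and marginal eigenvalues separately. \citet{hu2022sample} estimate the unstable subspace from a trajectory, using the triangular coordinates adopted below. \citet{zhang2024learning} and \citet{toso2025learning} use the singular vectors of a data matrix and the Davis--Kahan theorem. The bound in the latter work compares the size of the stable response with the smallest unstable singular value, as does our Eq.~\eqref{eq:energy_bound}.
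\vspace{0.2cm}

\noindent\textbf{Minimum-energy control.} Our ingredients are classical. The action sequence we use is the minimum-energy input \citep{kalman1963controllability}, and the view of leading Gramian directions as inexpensive to reach underlies balanced truncation \citep{moore1981principal}. Inverting a matrix on its leading eigenspace is also a step in standard proofs of $\sin\Theta$ theorems, e.g., \citet[Lemma~B.3]{allenzhu2016lazysvd}. Theorem~\ref{thm:stabilizable}(i) is a reachability analogue of null controllability with vanishing energy \citep{priola2003null}. Our contribution is to combine these ideas into a direct proof of the recovery theorem.

\section{Setup}

We recall the linear model of \citet{toso2026preserving} and the assumptions under which its guarantees were obtained. All norms are Euclidean or spectral.
\vspace{0.2cm}

\noindent\textbf{System and encoder.} States $x_t\in\mathbb R^n$, actions $a_t\in\mathbb R^m$, and latent states $z_t\in\mathbb R^d$ satisfy
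\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Ba_t,\qquad z_t=Fx_t+b,
\end{equation}
where $x\mapsto Fx+b$ is the observation map followed by the encoder. We index each training window from time zero and stack its $H$ actions in $\mathbf a\in\mathbb R^{mH}$. Then
\begin{equation}\label{eq:endpoint}
x_H=A^Hx_0+\mathcal C_H\mathbf a,\qquad
\mathcal C_H=\begin{bmatrix}A^{H-1}B&\cdots&AB&B\end{bmatrix}.
\end{equation}
The reachable subspace is $\mathcal R_H=\operatorname{range}(\mathcal C_H)$, and the controllability Gramian is $\Pi_H=\sum_{j<H}A^jB(A^jB)^\top$, where sums start at zero. A decoder $D$ incurs the loss
\[
\mathcal L_{\text{EP-IDM}}=\tfrac1H\,\mathbb E\,\|D(z_0,z_H)-\mathbf a\|^2.
\]

\noindent\textbf{Unstable and stable coordinates.} Let $\Phi$ be the real invariant subspace of $A$ belonging to all eigenvalues with $|\lambda|\geq1$, and let $r=\dim\Phi\geq1$. Choosing orthonormal bases of $\Phi$ and $\Phi^\perp$ gives
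\begin{equation}\label{eq:blocks}
A=\begin{bmatrix}A_u&\Delta\\0&A_s\end{bmatrix},\qquad
B=\begin{bmatrix}B_u\\B_s\end{bmatrix},\qquad
A^jB=\begin{bmatrix}\Gamma_j\\A_s^jB_s\end{bmatrix}.
\end{equation}
The distance from a vector to $\Phi$ is the norm of its lower block. Since $\rho(A_s)<1$, there are $C_1$ and $\beta\in(0,1)$ with $\|A_s^j\|\leq C_1\beta^j$ for all $j$. We fix any such pair and set
\[
\kappa=\sum_{j\geq0}\|A_s^jB_s\|^2<\infty,\qquad
\mu_H=\min_{y\in\Phi,\ \|y\|=1}y^\top\Pi_Hy.
\]
Thus, $\mu_H$ is the least eigenvalue of the upper-left block $\Pi_{u,H}=\sum_{j<H}\Gamma_j\Gamma_j^\top$ of the Gramian.
\vspace{0.2cm}

\noindent\textbf{Subspace distance.} Let $\hat\Phi$ be spanned by orthonormal eigenvectors for the $r$ largest eigenvalues of $\Pi_H$, with ties broken arbitrarily. If $\Xi$ and $\hat\Xi$ are orthonormal bases of $\Phi$ and $\hat\Phi$, the sine of their largest principal angle is
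\begin{equation}\label{eq:distance}
\sinT=\sqrt{1-\sigma_{\min}(\Xi^\top\hat\Xi)^2}
=\max_{v\in\hat\Phi,\ \|v\|=1}\dist(v,\Phi),
\end{equation}
because $\dist(v,\Phi)^2=1-\|\Xi^\top v\|^2$ for a unit vector $v$.

\begin{assumption}[Growth]\label{ass:growth}
For some $\alpha>1$, $c_u>0$, and $H_0$, we have $\mu_H\geq c_u\alpha^{2H}$ whenever $H\geq H_0$.
\end{assumption}

\begin{assumption}[Separation]\label{ass:separation}
For some $C_3$ and $\gamma\geq\alpha$ with $\gamma\beta<\alpha^2$, we have $\|\Gamma_j\|\leq C_3\gamma^j$ for all $j$.
\end{assumption}

The recovery theorem of \citet{toso2026preserving} makes both assumptions. It also requires that $A$ have no eigenvalue of modulus one, that $(A_u,B_u)$ be controllable, that $\sigma_{\min}(A_u)\geq\alpha$, and that $\|A_u^j\|\leq C_2\gamma^j$. Theorem~\ref{thm:recovery} below uses none of these further conditions.

\section{Preserving and Recovering Unstable Directions}

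We now state the two guarantees, each in a form that contains the original.

\subsection{Reconstruction Separates Endpoints}

A decoder cannot return two different action sequences from the same pair of latent states. This observation alone gives the first guarantee.

\begin{theorem}\label{thm:reconstruction}
Suppose that the conditional distribution of $\mathbf a$ given $x_0$ has a support with nonempty interior, for almost every $x_0$. If a continuous decoder, in particular an affine one, attains $\mathcal L_{\textup{EP-IDM}}=0$, then
\[
\operatorname{rank}(F\mathcal C_H)=mH\leq\min\{d,n\}
\qquad\text{and}\qquad
\ker(F)\cap\mathcal R_H=\{0\}.
\]
Consequently, $\ker(F)\cap\Phi=\{0\}$ whenever $\Phi\subseteq\mathcal R_H$.
\end{theorem}

We give the proof in Appendix~\ref{app:reconstruction}. It remains to ask: \emph{Why should the dominant reachable directions be the unstable ones?}

\subsection{Low-Energy Actions Stay Near the Unstable Subspace}

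Every unit vector in $\hat\Phi$ can be reached from the origin with energy $\sum_t\|a_t\|^2\leq1/\mu_H$. Meanwhile, the lower block of the state evolves as a stable system driven only by the actions, so its squared norm is at most $\kappa$ times the energy spent. Hence, that unit vector lies within $\sqrt{\kappa/\mu_H}$ of $\Phi$.

\begin{theorem}\label{thm:recovery}
For every horizon with $\mu_H>0$,
\begin{equation}\label{eq:energy_bound}
\sinT\leq\sqrt{\kappa/\mu_H}.
\end{equation}
In particular, Assumption~\ref{ass:growth} alone gives $\sinT\to0$ as $H\to\infty$. If Assumption~\ref{ass:separation} also holds, then for every $H\geq H_0$,
\begin{equation}\label{eq:rate}
\sinT\leq\frac{c_{us}\sum_{j<H}(\gamma\beta)^j+c_s}{c_u\alpha^{2H}},
\end{equation}
where $c_{us}=C_1C_3\|B_s\|$ and $c_s=C_1^2\|B_s\|^2/(1-\beta^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:recovery}. Eq.~\eqref{eq:rate} is the bound of \citet{toso2026preserving}, with the same constants, divided by two. Summing the geometric series with $q=\gamma\beta$ gives their three rates: $O(q^H\alpha^{-2H})$ for $q>1$, $O(H\alpha^{-2H})$ for $q=1$, and $O(\alpha^{-2H})$ for $q<1$.

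We note that Eq.~\eqref{eq:energy_bound} does not involve the off-diagonal block of the Gramian. The separation condition served to control that block, which explains why convergence does not require it.

\section{Stabilizability Guarantees Recovery}

The previous section covers the original results in full. Since Eq.~\eqref{eq:energy_bound} only needs $\mu_H\to\infty$, we can also dispense with Assumption~\ref{ass:growth}. Recall that $(A,B)$ is stabilizable if $\rho(A+BK)<1$ for some $K$. We use $\lesssim$ to hide constants that are independent of $H$, $j$, and the vectors involved.

\begin{theorem}\label{thm:stabilizable}
The following statements hold for the system in Eq.~\eqref{eq:system}.
\begin{enumerate}[label=\textup{(\roman*)}, itemsep=2pt, topsep=2pt]
\item We have $\mu_H\to\infty$ if and only if $(A,B)$ is stabilizable. Hence, $\sinT\to0$ for every stabilizable system.
\item If $(A,B)$ is stabilizable and $\|A_u^{-j}\|\lesssim\alpha^{-j}$ for some $\alpha>1$, then Assumption~\ref{ass:growth} holds with this $\alpha$, and for all large $H$,
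\begin{equation}\label{eq:sharp}
\sinT\lesssim\alpha^{-2H}\sum_{j<H}(\alpha\beta)^j.
\end{equation}
\end{enumerate}
\end{theorem}

We defer the proof to Appendix~\ref{app:stabilizable}. Part (i) allows marginal modes, such as the double eigenvalue at one of the linearized CartPole. Part (ii) applies under the original hypotheses, which give stabilizability by (i) and $\|A_u^{-j}\|\leq\alpha^{-j}$. It replaces the fastest growth rate $\gamma$ in Eq.~\eqref{eq:rate} by the slowest, $\alpha$. We illustrate this with two examples.
\vspace{0.2cm}

\noindent\textbf{The rate is attained (Example 1).} Take $A=\operatorname{diag}(\alpha,\beta)$ with $0<\beta<1<\alpha$, and $B=[1\ 1]^\top$. For $H\geq2$, the angle $\theta\in(0,\pi/4)$ between $\hat\Phi$ and $\Phi$ satisfies
\[
\tan2\theta=\frac{2\sum_{j<H}(\alpha\beta)^j}{\sum_{j<H}(\alpha^{2j}-\beta^{2j})}.
\]
Thus, $\sin\theta\sim(\alpha^2-1)\alpha^{-2H}\sum_{j<H}(\alpha\beta)^j$, which matches Eq.~\eqref{eq:sharp} up to a constant.
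\vspace{0.2cm}

\noindent\textbf{Recovery without separation (Example 2).} Take the controllable pair $A=\operatorname{diag}(10,2,1/2)$ and $B=[1\ 1\ 1]^\top$. Any admissible constants satisfy $\alpha\leq2$, $\beta\geq1/2$, and $\gamma\geq10$, so the condition $\gamma\beta<\alpha^2$ fails. Nevertheless, Eq.~\eqref{eq:sharp} gives $\sinT\lesssim H4^{-H}$.

\section{Conclusion and Future Work}

We obtained both guarantees for endpoint inverse dynamics by following specific action sequences through the system. Two sequences with a common latent endpoint give the preservation theorem, and one low-energy sequence gives the recovery theorem and its rates. The same sequence yields recovery for all stabilizable systems.

Exact reconstruction forces $mH\leq\min\{d,n\}$, whereas recovery concerns large $H$. Future work could connect the two regimes by determining which directions a minimizer of the EP-IDM loss retains when zero loss is out of reach.

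\appendix
\section{Appendix}

Appendices~\ref{app:reconstruction} and~\ref{app:recovery} contain the complete proofs of the two guarantees. Appendix~\ref{app:stabilizable} proves the extension to stabilizable systems.

\subsection{Proof of Theorem~\ref{thm:reconstruction}}\label{app:reconstruction}

As the loss is zero, we may fix an $x_0$ for which decoding is exact with conditional probability one and the conditional support has an interior point $\mathbf a$. By continuity, decoding is exact on the whole support.

Let $F\mathcal C_H\mathbf q=0$. For small $\varepsilon>0$, both $\mathbf a$ and $\mathbf a+\varepsilon\mathbf q$ lie in the support, and by Eq.~\eqref{eq:endpoint} they produce the same $(z_0,z_H)$. Both therefore equal $D(z_0,z_H)$, so $\mathbf q=0$. Hence, $F\mathcal C_H$ is injective. It follows that $F$ is injective on $\operatorname{range}(\mathcal C_H)=\mathcal R_H$, and that $mH=\operatorname{rank}(F\mathcal C_H)\leq\operatorname{rank}(F)\leq\min\{d,n\}$. \qed

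\subsection{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

The $r$-th largest eigenvalue of $\Pi_H$ equals $\max_{\dim S=r}\min_{y\in S,\,\|y\|=1}y^\top\Pi_Hy$ (Courant--Fischer), so it is at least $\mu_H$. Every unit vector $v\in\hat\Phi$ can therefore be written as $v=\Pi_Hw$ with $\|w\|\leq1/\mu_H$. The actions $u_j=(A^jB)^\top w$ then satisfy
\[
v=\sum_{j<H}A^jBu_j
\qquad\text{and}\qquad
\sum_{j<H}\|u_j\|^2=w^\top v\leq1/\mu_H.
\]
Taking the lower block of the first identity, we obtain
\begin{equation}\label{eq:key}
\dist(v,\Phi)\leq\sum_{j<H}\|A_s^jB_s\|\,\|u_j\|.
\end{equation}
By Cauchy--Schwarz, this is at most $\sqrt{\kappa/\mu_H}$, which proves Eq.~\eqref{eq:energy_bound} in view of Eq.~\eqref{eq:distance}. For Eq.~\eqref{eq:rate}, substitute into Eq.~\eqref{eq:key} the bounds
\[
\|A_s^jB_s\|\leq C_1\|B_s\|\beta^j
\qquad\text{and}\qquad
\|u_j\|\leq\frac{\|A^jB\|}{\mu_H}\leq\frac{C_3\gamma^j+C_1\|B_s\|\beta^j}{c_u\alpha^{2H}},
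\]
and use $\sum_{j<H}\beta^{2j}\leq1/(1-\beta^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:stabilizable}}\label{app:stabilizable}

We write $y=(y_u,y_s)$ in the coordinates of Eq.~\eqref{eq:blocks}, and note that the first block of $y^\top A^H$ is $y_u^\top A_u^H$. When $(A,B)$ is stabilizable, we fix $M=A+BK$ with $\rho(M)<1$. Telescoping gives
\begin{equation}\label{eq:telescope}
y^\top A^H=y^\top M^H-\sum_{t<H}\bigl(y^\top A^{H-1-t}B\bigr)KM^t.
\end{equation}

\noindent\textbf{Part (i).} Suppose that $(A,B)$ is stabilizable but that the nondecreasing sequence $\mu_H$ is bounded by $L$. The sets $\{y\in\Phi:\|y\|=1,\ y^\top\Pi_Hy\leq L\}$ are nonempty, compact, and nested, so they share a point $y$. Then $\sum_{j\geq0}\|y^\top A^jB\|^2\leq L$, and so $y^\top A^jB\to0$. Since $\sum_t\|KM^t\|<\infty$, dominated convergence in Eq.~\eqref{eq:telescope} gives $y^\top A^H\to0$. Hence, the $A_u^\top$-invariant subspace $\{\xi\in\mathbb C^r:(A_u^\top)^H\xi\to0\}$ contains $y_u\neq0$. It therefore contains an eigenvector of $A_u^\top$. This is impossible, as every eigenvalue of $A_u$ has modulus at least one. Thus, $\mu_H\to\infty$, and Eq.~\eqref{eq:energy_bound} gives convergence.

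Conversely, suppose that $(A,B)$ is not stabilizable. By the test of \citet{hautus1970stabilization}, there is a nonzero $y\in\mathbb C^n$ with $y^*A=\lambda y^*$, $y^*B=0$, and $|\lambda|\geq1$. Here $y_u\neq0$, since otherwise $\lambda$ would be an eigenvalue of $A_s$. As $y^*A^jB=0$ for all $j$, we have
\[
\mu_H\|y_u\|^2\leq\sum_{j<H}\|y_u^*\Gamma_j\|^2=\sum_{j<H}\|y_s^*A_s^jB_s\|^2\leq\kappa\|y_s\|^2,
\]
so $\mu_H$ is bounded.
\vspace{0.2cm}

\noindent\textbf{Part (ii).} Applying Cauchy--Schwarz to Eq.~\eqref{eq:telescope} yields, for every $y\in\mathbb R^n$,
\begin{equation}\label{eq:terminal}
\|y^\top A^H\|\lesssim\|y\|+(y^\top\Pi_Hy)^{1/2}.
\end{equation}
For a unit vector $y\in\Phi$, the left-hand side is at least $\|A_u^{-H}\|^{-1}\gtrsim\alpha^H$. Hence, $\mu_H\gtrsim\alpha^{2H}$ for large $H$, which is Assumption~\ref{ass:growth}.

Now take $v$, $w$, and $u_j$ as in Appendix~\ref{app:recovery}. Both $\|w\|$ and $w^\top\Pi_Hw$ are at most $1/\mu_H\lesssim\alpha^{-2H}$, so Eq.~\eqref{eq:terminal} gives $\|w^\top A^H\|\lesssim\alpha^{-H}$. Write $B=B'+B''$, where the columns of $B'$ lie in $\Phi$ and those of $B''$ lie in the stable invariant subspace of $A$. For $j<H$, we have $A^jB'=A^H(A|_\Phi)^{j-H}B'$, while $A^jB''$ is bounded in $j$. Therefore,
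\[
\|u_j\|=\|w^\top A^jB\|\lesssim\alpha^{j-H}\|w^\top A^H\|+\|w\|\lesssim\alpha^{j-2H}.
\]
Substituting this into Eq.~\eqref{eq:key} proves Eq.~\eqref{eq:sharp}. \qed

\end{document}
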